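# The Optimal Asymptotic Rate of Asynchronous Stochastic Gradient Methods in Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast can noisy, delayed gradients drive the gradient of one fixed non-convex function to zero? Zhang, Liu and Zhu sought the rate $\mathbb E\|\nabla f(x_k)\|^2=o(1/\sqrt k)$, assuming that $f:\mathbb R^d\to\mathbb R$ is smooth and has a minimizer and that the noise has bounded variance. We determine the optimal exponent under these assumptions in every dimension $d\ge15$. A parameter-free method attains $k^{-1/2-1/(d+1)}$, up to logarithms, on every such problem and under arbitrary delays. No algorithm attains a larger exponent, even with Gaussian noise and no delay. We also show that the worst-case exponent over problems with a minimizer in the unit ball is $1/2+1/(d+2)$. Every fixed problem is therefore polynomially easier than the worst case.

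## I. Introduction

Large learning problems are often solved by workers that compute stochastic gradients in parallel and report them without synchronization. The usual model is

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x;\xi)],\tag{1}$$

with $f$ smooth and non-convex. After $k$ stochastic gradients, stochastic gradient descent (SGD) and its asynchronous versions reach an expected squared gradient norm of $O(1/\sqrt k)$. A matching lower bound is known [3].

That lower bound uses a new function, in a larger dimension, for every $k$. It does not describe a method that keeps running on a single problem. Zhang, Liu and Zhu [1] took up this asymptotic question. They fixed a function on $\mathbb R^d$ with a minimizer, allowed unbounded delays, and argued that asynchronous SGD converges at rate $o(1/\sqrt k)$. Their argument gives this rate only along a subsequence, and the full statement fails (Proposition 4). The question behind it remains: under their assumptions on the problem, how far below $1/\sqrt k$ can one go?

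We show that the answer is given by the exponent

$$\alpha_d=\frac12+\frac1{d+1}.$$

Our results are the following.

- For $d\ge3$, one asynchronous method achieves $k^{-\alpha_d}$, up to logarithms, on every problem. It needs no problem constants, and no bound or moment condition on the delays (Theorem 1).
- For $d\ge15$ and any randomized algorithm, there is a single function on which the algorithm does not improve this exponent (Theorem 2). This is the main result.
- If the function may be chosen after $k$, with a minimizer in the unit ball, the optimal exponent drops to $1/2+1/(d+2)$ (Proposition 3).

Section II reviews related work. Section III gives the model and the algorithm, Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Related work

**1) SGD for non-convex problems.** Ghadimi and Lan [2] proved the $O(1/\sqrt k)$ rate. Arjevani et al. [3] showed that it is optimal in the worst case when the dimension grows polynomially with $k$.

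**2) Asynchronous SGD.** Lian et al. [4] obtained the same rate with bounded delays. The bound on the delays was removed using delay-dependent step-sizes [5], [6], and recently for a constant step-size [7]. Discarding stale gradients inside large batches is another way to tolerate arbitrary delays [8], [9]. We use that device.

**3) Stationary points in fixed dimension.** With exact values and gradients on a cube, Vavasis [10] combined grid search with descent. Bubeck and Mikulincer [11] improved this by alternating descent with bisection, a method they call cut-and-flow. Further trapping methods appear in [12], [13]. Our algorithm adapts cut-and-flow to noisy gradients and an unbounded domain.

Lower bounds in this literature hide a long descending valley [10]–[12]. Two recent papers show that, with exact oracles, gradient descent already has the optimal worst-case exponent in small fixed dimensions [14], [15]. Lemmas 1 and 2 below play a similar role for noisy gradients. We prove them from scratch, but claim no priority for hiding a valley in few dimensions. These lower bounds let the function depend on the accuracy, whereas Theorem 2 needs one function that stays hard and attains its minimum.

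**4) Rates on a fixed problem.** Small-o refinements of worst-case bounds are known in deterministic optimization [16], [17]. In learning theory, lower bounds for a fixed instance are studied in [18], [19], and we borrow the idea of combining widely separated scales.

Table I summarizes the comparison.

**Table I.** Rates for $\mathbb E\|\nabla f\|^2$ after $k$ gradients. The last two rows omit logarithms and take $d\ge15$.

| Work | Method | Delay | Type | Rate |
|---|---|---|---|---|
| [4] | Async-SGD | bounded | worst case | $O(k^{-1/2})$ |
| [5]–[7] | Async-SGD | arbitrary | worst case | $O(k^{-1/2})$ |
| [3] | any | none | worst case, growing $d$ | $\Omega(k^{-1/2})$ |
| [1] | Async-SGD | unbounded | fixed problem | $o(k^{-1/2})$ claimed |
| Theorems 1, 2 | best possible | arbitrary | fixed problem | $k^{-1/2-1/(d+1)}$ |
| Proposition 3 | best possible | arbitrary | worst case, minimizer in unit ball | $k^{-1/2-1/(d+2)}$ |

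## III. System model and the algorithm

A parameter server is connected to $N$ workers. The server posts a *job*, which is a segment $[u,u']\subset\mathbb R^d$, possibly a single point. A worker reads the current job, draws a uniform point $x$ on it and a fresh sample $\xi$, reports a stochastic gradient $G(x;\xi)$, and starts again. The server discards reports that belong to old jobs. We write $x_k$ for its output after $k$ reports, counting discarded ones.

For lower bounds, an *algorithm* is any randomized rule that chooses query points adaptively, receives one stochastic gradient with a fresh sample per query, and outputs $x_k$ after $k$ answers. This includes all methods in the asynchronous model.

A job $[x,x]$ estimates $\nabla f(x)$. A job $[u,u']$ estimates $f(u')-f(u)$, which is the mean of $\langle G,u'-u\rangle$. Sample sizes are specified in Appendix A.

Our method runs in epochs $j=1,2,\dots$. Epoch $j$ uses

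$$\delta=4^{-j},\qquad \epsilon=2^{-j(d+3)/4},$$

and two subroutines.

- **Scan**$(F,\delta')$ takes an axis-parallel box $F$ and estimates $f$ on a grid. It returns $z\in F$ with $f(z)\le\min_Ff+\delta'$, provided the estimates are accurate.
- **Descend**$(x)$ repeats the following $\lceil4j\delta/\epsilon^2\rceil$ times and returns the final point. Compute an estimate $\hat g$ of $\nabla f(x)$ to accuracy $\epsilon$. If $\|\hat g\|\le3\epsilon$, *accept* $x$ and end the epoch. Otherwise set $x\leftarrow x-(\epsilon/j)\hat g/\|\hat g\|$.

---

**Algorithm 1: Epoch $j$ at the parameter server.** For $S=1,\dots,j$:

1. Set $P=[-S,S]^d$. For each facet $F$ of $P$, run Descend(Scan$(F,\delta)$).
2. Set $x=\text{Scan}(P,\sqrt\delta)$.
3. Let $F$ be the cross-section that bisects a longest side of $P$, and let $z=\text{Scan}(F,\delta)$. Estimate $f(z)-f(x)$ to accuracy $\delta$, and set $x\leftarrow z$ if the estimate is negative. Then set $x\leftarrow\text{Descend}(x)$.
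4. If $x\notin P$ or $\operatorname{diam}P<\epsilon/j$, pass to the next $S$. Otherwise replace $P$ by a half containing $x$ and return to Step 3.

---

The result of an epoch is its accepted point, or the origin if there is none. The output $x_k$ is the result of the last completed epoch, and is initially the origin.

## IV. Convergence analysis

### A. Assumptions

The first three assumptions are those of [1]. The fourth replaces their second-moment condition on the delays.

**Assumption 1.** The function $f$ has a global minimizer $x^*$.

**Assumption 2.** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** For all $x$, $\mathbb EG(x;\xi)=\nabla f(x)$ and $\mathbb E\|G(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 4.** The order in which workers report is independent of their random draws. It is otherwise arbitrary.

### B. Convergence with unbounded delay

**Theorem 1.** *Let $d\ge3$. Under Assumptions 1–4, Algorithm 1 satisfies*

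$$\mathbb E\|\nabla f(x_k)\|^2\le k^{-\alpha_d}(\log k)^{C_d}\qquad\text{for all }k\ge k_0.$$

*Here $C_d$ depends only on $d$. The threshold $k_0$ depends on $f$, $\sigma$ and $N$, but not on the delays.*

The proof, in Appendix A, rests on a dichotomy. Take a cube containing $x^*$. If its boundary contains a global minimizer, it suffices to search the boundary. Otherwise the boundary values exceed $f(x^*)$ by a fixed gap, and a coarse search traps the descent inside the cube. In both cases, fine searches are needed only in dimension $d-1$.

### C. A matching lower bound on a single function

**Theorem 2.** *Let $d\ge15$ and $L,\sigma>0$, and let $\eta_k>0$ tend to zero. Let $G(x;\xi)=\nabla f(x)+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I/d)$. For every algorithm there is a function $f$ satisfying Assumptions 1 and 2 such that*

$$\limsup_{k\to\infty}\frac{\mathbb E\|\nabla f(x_k)\|^2}{\eta_k\,k^{-\alpha_d}}=\infty .$$

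*The same holds almost surely with the expectation removed.*

Thus $\alpha_d$ is the supremum of all $\alpha$ for which some algorithm achieves $O(k^{-\alpha})$ on every problem.

For the construction, write $x=(t,y)\in\mathbb R\times\mathbb R^n$ with $n=d-1\ge14$. Let $\mathbf e_t$ be the unit vector in the $t$ direction. Define

$$Q(s,A)=\tfrac12\big[s_+^2-2(s-\sqrt A)_+^2+(s-2\sqrt A)_+^2\big],\qquad W(y,A)=Q(\|y\|,A).$$

The function $W(\cdot,A)$ is a *well*: it vanishes at the origin and equals $A$ for $\|y\|\ge2\sqrt A$. We first nest wells to form a valley that is expensive to follow.

**Lemma 1 (Blocks).** *There are constants $\ell_*$ and $C$, depending only on $n$, with the following property. Let $\ell\ge\ell_*$, $2\le H\le3\ell^{16/13}$ and $R=\ell^{4/5}$. There is a random $C^1$ function $B\ge0$ on $[0,\ell]\times\mathbb R^n$, determined by finitely many independent random vectors called keys. One key, the exit $q$, is uniform in the ball of radius $R$. Moreover:*

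*(a) $B$ agrees to first order with $W(y,H+2t)$ at $t=0$ and with $W(y-q,H+2t)$ at $t=\ell$. Also $B=H+2t$ for $\|y\|\ge3R$.*

*(b) $\nabla B$ is $C$-Lipschitz and $\|\nabla B\|\le C\sqrt{H+2\ell}$.*

*(c) $\|\nabla B-\mathbf e_t\|\ge1/4$ everywhere.*

**Lemma 2 (Cuts).** *The block has a finite non-random family of cuts. Each cut divides the keys into early and late ones, with the exit late. It comes with a vector field $V$ determined by the early keys, and a non-random weight $w(t)\geq 0$, such that*

$$\mathbb E_{\rm late}\|\nabla B(t,y)-V(t,y)\|^2\le w(t)\quad\text{for all }(t,y).$$

*For each $t$, the average of $w(t)$ over the cuts is at most $C/\ell$.*

Both lemmas are proved in Appendix B.

Two difficulties arise in combining infinitely many blocks. First, a block is long, so it leads far from the origin, while a minimizer must stay at bounded distance. Second, no stray stationary point may survive, because an algorithm could eventually find it and converge quickly. In particular, we cannot simply dig a pit near the origin to hold the minimizer.

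We instead pull the bottom of the valley back along a thin random cylinder, using a diffeomorphism. This is a finger move, as in differential topology, and it creates no new critical points. A cylinder of width $h$ costs about $h^{-(d-1)}\cdot h^{-2}$ noisy gradients to detect, which accounts for the number $d+1$.

The following structure is preserved from one scale to the next.

**Definition.** A function $f\ge0$ with Lipschitz gradient is a *landscape* if there are $u\in\mathbb R^n$, numbers $0<t_-<t_0<t_1<2$ and $\kappa,\eta,\theta>0$, and $C^1$ functions $\phi,\rho$ such that:

- **(L1)** $\phi$ is nonincreasing and vanishes on $[t_0,\infty)$. The function $\rho$ is nondecreasing, has bounded derivative, vanishes on $(-\infty,t_0]$, and satisfies $\rho(t)\ge\theta t$ for $t\ge t_1$.
- **(L2)** With $r=\|y-ut\|$, we have $f=\phi(t)+\frac\kappa2(r-\rho(t))_+^2$ on $\mathcal U=\{t\ge t_-,\ r\le\rho(t)+\eta\}$.
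- **(L3)** $\inf_{x\notin\mathcal U}\|\nabla f(x)\|>0$.

In particular, a landscape has a zero on the hyperplane $t=2$.

**Lemma 3 (One scale).** *Fix a landscape $f$, an algorithm, the Gaussian noise of Theorem 2, and $\mu\in(0,1)$. There is $c>0$ such that, for every sufficiently large $k$, there is a landscape $\tilde f\ge f$ with the following properties. The gradient of $\tilde f-f$ is $\mu$-Lipschitz, and the algorithm run on $\tilde f$ satisfies*

$$\mathbb P\big(\|\nabla\tilde f(x_k)\|^2\ge ck^{-\alpha_d}\big)\ge1-3\mu .$$

Appendix C proves Lemma 3 and derives Theorem 2 by iterating it.

### D. Discussion

The threshold $k_0$ in Theorem 1 cannot be made uniform, even when $L$, $\sigma$ and $\|x^*\|$ are bounded.

**Proposition 3 (Worst case).** *Fix $d\ge15$ and $L,\sigma>0$. Consider the problems that satisfy Assumptions 1–3 with $\|x^*\|\le1$. For large $k$, the minimax value of $\mathbb E\|\nabla f(x_k)\|^2$ lies between $c\,k^{-1/2-1/(d+2)}$ and $k^{-1/2-1/(d+2)}(\log k)^{C_d}$, where $c>0$ does not depend on $k$.*

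Scheduled SGD cannot replace Algorithm 1.

**Proposition 4 (Predetermined schedules).** *Consider SGD without delay, where update $i$ uses step-size $\gamma_i\in[0,1]$ and the average of $M_i$ gradients. For any fixed sequences $(\gamma_i)$ and $(M_i)$, there is a problem on $\mathbb R$ that satisfies Assumptions 1–3 with $L=\sigma=1$ and has $\limsup_k\sqrt k\,\mathbb E|f'(x_k)|^2>0$. Here $x_k$ is the iterate after $k$ gradients.*

This covers both algorithms of [1] and shows that Proposition 2 there does not hold as stated. The $o(1/k)$ rate stated in [1] for increasing batches counts updates rather than gradients, so it is not comparable with Theorem 2. Propositions 3 and 4 are proved in Appendix D.

## V. Conclusion

For $d\ge15$, the optimal asymptotic exponent of smooth non-convex stochastic optimization with an attained minimum is $1/2+1/(d+1)$, and arbitrary delays do not change it. This is a statement about information. Algorithm 1 has constants exponential in $d$ and is not meant for training large models.

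Three questions remain open: the exact logarithmic factor, the exponent for $d\le14$, and the exponent when the set of minimizers is bounded, which it is not in our hard function.

## References

[1] X. Zhang, J. Liu and Z. Zhu, "Taming convergence for asynchronous stochastic gradient descent with unbounded delay in non-convex learning," arXiv:1805.09470, 2018.

[2] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[3] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[4] X. Lian, Y. Huang, Y. Li and J. Liu, "Asynchronous parallel stochastic gradient for nonconvex optimization," *NeurIPS*, 2015.

[5] K. Mishchenko, F. Bach, M. Even and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," *NeurIPS*, 2022.

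[6] A. Koloskova, S. Stich and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," *NeurIPS*, 2022.

[7] P. Zhu and X. Wu, "Delay-independent constant stepsizes suffice for pure asynchronous SGD," arXiv:2612.47628.

[8] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," *NeurIPS*, 2023.

[9] A. Attia, O. Gaash and T. Koren, "Faster stochastic optimization with arbitrary delays via asynchronous mini-batching," arXiv:2408.07503.

[10] S. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, 1993.

[11] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," *COLT*, 2020.

[12] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," *COLT*, 2023.

[13] H. Zhou, M. Sugiyama and T. Suzuki, "Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds," arXiv:2610.02791.

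[14] "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[15] "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689.

[16] H. Attouch and J. Peypouquet, "The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$," *SIAM J. Optim.*, 2016.

[17] S. Gratton, C.-K. Sim and Ph. Toint, "Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$," preprint, 2024.

[18] A. Antos and G. Lugosi, "Strong minimax lower bounds for learning," *Machine Learning*, 1998.

[19] O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff, "A theory of universal learning," *STOC*, 2021.

[20] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

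## Appendix A. Proof of Theorem 1

Take $j\ge\max\{L,\sigma,\|\nabla f(0)\|,N\}$. The notation $\tilde O$ hides polynomials in $j$ that depend only on $d$.

**Estimates.** We use the median of means [20]. To estimate a mean to accuracy $a$ from samples of total variance at most $v$, form $8j^2$ groups of size $\lceil4dv/a^2\rceil$ and take the coordinatewise median of the group means. By the Chebyshev and Hoeffding inequalities, the error exceeds $a$ with probability at most $de^{-j^2}$.

For gradients we use $v=j^2$. For a segment in $[-j,j]^d$ we use $v=5dj^4\|u'-u\|^2$, which bounds the second moment of $\langle G,u'-u\rangle$.

By Assumption 4, the retained reports for a job are conditionally i.i.d. Each worker delivers at most one stale report per job. Every job needs at least $N$ reports, so delays at most double its cost.

**Scan.** Let $F\subset[-j,j]^d$ have dimension $p\ge2$. The level-$s$ grid divides each side of $F$ into $2^s$ equal parts. Let $s_*$ be the first level with $2j\sqrt d\,2^{-s_*}\le\sqrt{\delta'/j}$.

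Join each level-$s$ point to a nearest level-$(s-1)$ point, and join the corners to the origin. Estimate the increment of $f$ along each edge to accuracy $\delta'/(4s_*+4)$. Summing along paths gives $f(z)-f(0)$ to accuracy $\delta'/4$ at every grid point. Scan returns the point with the lowest estimate.

Let $z^*$ minimize $f$ on $F$. The smallest face containing $z^*$ has a grid point $z$ within distance $\sqrt{\delta'/j}$ of it. Since $\nabla f(z^*)\perp z-z^*$, we have $f(z)\le f(z^*)+\delta'/2$. So the returned point is $\delta'$-optimal on $F$. The cost is

$$\sum_{s\le s_*}\tilde O\big(2^{sp}(1+4^{-s}\delta'^{-2})\big)=\tilde O\big(\delta'^{-1-p/2}\big).\tag{2}$$

**Cost of an epoch.** By (2), each call to Scan costs $\tilde O(2^{j(d+1)})$. So does each call to Descend, because $\delta/\epsilon^4=2^{j(d+1)}$. A comparison costs $\tilde O(\delta^{-2})$, which is no larger since $d\ge3$. There are $\tilde O(1)$ such operations, so the epoch uses $\tilde O(2^{j(d+1)})$ reports.

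**Correctness.** With probability at least $1-2^{O(j)}e^{-j^2}$, all estimates in the epoch are accurate. Assume this event. An accepted point then has $\|\nabla f\|\le4\epsilon$.

Along a step of Descend, the directional derivative of $f$ is at most $-2\epsilon+L\epsilon/j\le-\epsilon$. Hence Descend either accepts, or follows a continuous descending path that lowers $f$ by at least $4\delta$.

Fix an integer $S>\|x^*\|_\infty$, and let $j\ge S$. Suppose the epoch reaches $P=[-S,S]^d$ without accepting. If $\min_{\partial P}f=f(x^*)$, then Step 1 starts a descent within $\delta$ of the global minimum, and this descent must accept.

Otherwise $\min_{\partial P}f-f(x^*)$ is a positive number independent of $j$. For large $j$, Step 2 then gives

$$x\in P,\qquad f(x)\le\min_{\partial P}f-2\delta.\tag{3}$$

After the comparison in Step 3,

$$f(x)\le\min_{\partial P}f-\delta\quad\text{and}\quad f(x)\le\min_Ff+2\delta .$$

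The descending path therefore stays in $P$. Unless it accepts, it ends at a value at most $\min_{\partial P\cup F}f-2\delta$, so (3) holds for the new box. Once $\operatorname{diam}P<\epsilon/j$, no step fits inside $P$, and Descend must accept.

**Rate.** Let $\hat x_j$ be the result of epoch $j$. Even when estimates fail, $\|\hat x_j\|\le2^{O(j)}$. Thus $\mathbb E\|\nabla f(\hat x_j)\|^2\le17\cdot2^{-j(d+3)/2}$ for large $j$.

For large $k$, the last completed epoch has index at least a deterministic number $j(k)$ with $2^{j(k)(d+1)}\ge k/(\log k)^{O(1)}$. Sum the preceding bound over $j\ge j(k)$. The theorem follows because $(d+3)/(2d+2)=\alpha_d$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

### Wells

We have $Q=s_+^2/2$ for $s\le\sqrt A$, $Q=A$ for $s\ge2\sqrt A$, and $Q(\epsilon s,\epsilon^2A)=\epsilon^2Q(s,A)$. The partial derivatives are

$$Q_s=\min\{s,2\sqrt A-s\}_+,\qquad Q_A=\min\{1,(s/\sqrt A-1)_+\}.$$

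So $Q$ is nondecreasing, concave and subadditive in $A$. For $0<\epsilon\le\sqrt A$, the formulas give

$$Q_A=0\ \text{ if }s\le\epsilon,\qquad Q_A\ge1-Q_s/\epsilon\ \text{ if }s\ge\epsilon.\tag{4}$$

A *moving well* is a function $U=Q(\|y-c(t)\|-\varrho(t),A(t))$ with $\varrho\ge0$. It satisfies

$$\|\nabla_yU\|=Q_s,\qquad|\partial_tU-A'Q_A|\le(\|c'\|+|\varrho'|)\,\|\nabla_yU\|.\tag{5}$$

We also have $Q_s\le\min\{s_+,\sqrt A\}$ and, almost everywhere, $|Q_{ss}|\le1$, $|Q_{sA}|\le A^{-1/2}$ and $|Q_{AA}|\le1/A$. The chain rule gives the following fact.

**(S)** If $\|c'\|$, $|\varrho'|$, $|A'|/\sqrt A$, $|A''|$, $\sqrt A\|c''\|$ and $\sqrt A|\varrho''|$ are bounded, then $\nabla U$ is $C$-Lipschitz and $\|\nabla U\|\le C\sqrt A$. The constant depends only on those bounds.

Finally, let $\chi(s)=Q(2s,1)$. This ramp rises from $0$ on $s\le0$ to $1$ on $s\ge1$, with $0\le\chi'\le2$ and $|\chi''|\le4$.

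### Proof of Lemma 1

Put $\ell'=\ell^{13/16}$ and $R'=(\ell')^{4/5}=\ell^{13/20}$. Let

$$m=\Big\lfloor\frac{\ell-32R}{\ell'+8R}\Big\rfloor\ \text{ if }\ell'\ge\ell_*,\qquad m=0\ \text{ otherwise}.$$

Choose $\ell_*$ so large that $2\sqrt{H+2\ell}\le R'\le R/4$ and $32R\le\ell$, and so that

$$m\ell'/\ell\ge1-C\ell^{-1/80}\ge1/2\quad\text{whenever }\ell'\ge\ell_*.\tag{6}$$

Draw $q_1,\dots,q_{m+1}$ independently and uniformly from the ball of radius $R$, and set $q=q_{m+1}$. Define the *enclosure* $E(y)=Q(\|y\|-2R,H-1)$.

We build $B$ recursively from consecutive phases in $t$. Child phases have length $\ell'$, and the other phases have length $8R$. In a phase that starts at $\bar t$, we write $\chi$ for $\chi((t-\bar t)/8R)$. Put $p_0=0$.

1. *Split:* $B=(1-\chi)W(y,H+2t)+\chi\,[W(y,H-1)+W(y,1+2t)]$.
2. *Open:* $B=Q(\|y\|-2R\chi,H-1)+W(y,1+2t)$.
3. For $i=1,\dots,m+1$:
   - *Move:* $B=E(y)+W\big(y-(1-\chi)p_{i-1}-\chi q_i,\,1+2t\big)$.
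   - *Child* (if $i\le m$): $B=E(y)+B^{(i)}(t-\bar t,y-q_i)$. Here $B^{(i)}$ is an independent block with parameters $(\ell',1+2\bar t)$. If its exit is $q^{(i)}$, put $p_i=q_i+q^{(i)}$.
4. *Close:* $B=(1-\chi)[E(y)+W(y-q,1+2t)]+\chi\,W(y-q,H+2t)$. This formula is kept until $t=\ell$.

The child parameters are admissible because $2\le1+2\bar t\le3\ell=3(\ell')^{16/13}$. The formulas agree to first order at the phase boundaries, and (a) follows. In Steps 3 and 4, all wells and children are constant in $y$ outside the ball $\|y\|<2R$, while $E$ vanishes on that ball.

*Proof of (b).* All centers and radii move with speed at most $1$ and acceleration $O(1/R)$. All heights lie in $[1,R^2]$. So (S) applies to each well. In the split and close phases, the first two derivatives of the ramp are $O(1/R)$ and $O(1/R^2)$, so the extra terms obey the same bounds.

In a child phase, $B$ is a translated child for $\|y\|\le2R$ and equals $E+1+2t$ elsewhere. Hence the constant does not grow with the depth of the recursion.

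*Proof of (c).* We show that every point satisfies

$$\partial_tB\ge2-3\|\nabla_yB\|\qquad\text{or}\qquad\partial_tB\le3\|\nabla_yB\|.\tag{7}$$

This suffices: if $\|\nabla_yB\|\le1/4$, then (7) gives $|\partial_tB-1|\ge1/4$. Let $r$ be the distance from $y$ to the center of the well of height $1+2t$.

In the open and move phases, the $y$-gradients of the two terms are aligned or have disjoint supports. By (5), $|\partial_tB-2Q_A(r,1+2t)|\le\|\nabla_yB\|$. Now (4) with $\epsilon=1$ gives (7).

In the split and close phases, write $B=(1-\chi)U_0+\chi U_1$. We have $U_1\ge U_0$. For the split this is subadditivity. For the close it follows from monotonicity when $\|y\|\le2R$, and from $U_1=H+2t$ otherwise.

At each point of these phases, the $y$-gradients of all terms are nonnegative multiples of one vector. If $r\ge1$, then (4) gives $\partial_tU_i\ge2-2\|\nabla_yU_i\|$, and the same inequality follows for $B$. If $r\le1$, then $B$ equals $(1+\chi)r^2/2$ or $r^2/2$, and the second inequality in (7) holds.

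In a child phase, either (7) is inherited from the child or $\partial_tB=2$. ∎

### Proof of Lemma 2

Call a sub-block with no children a *leaf*. The time intervals of all sub-blocks are non-random, and all leaves have the same depth. There is one cut for each leaf.

Fix a leaf $B_0$, with ancestors $B_1,\dots,B_J=B$. Their time intervals $I_0\subset\dots\subset I_J$ have lengths $\ell_j=\ell_{j-1}^{16/13}$. Call a key *early* if the move toward it ends by the start of $I_0$, and *late* otherwise. The keys that position the blocks $B_j$ are early, and the exits of all the $B_j$ are late.

For $t\in I_j$, the function $B$ is a translate of $B_j$ plus the enclosures of its ancestors. The translation and the enclosures depend only on early keys. We define $V$ piecewise.

- Before $I_0$, put $V=\nabla B$.
- On $I_0$, replace $B_0$ by its value at large $\|y\|$, and let $V$ be the resulting gradient.
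- On the part of $I_j$ after $I_{j-1}$, do the same to every well $W$ and every child in the formula for $B_j$.

Then $V$ depends only on early keys. On $I_0$ we have $\|\nabla B-V\|\le C$, because $\ell_0\le\ell_*^{16/13}$.

In the third case, $\nabla B-V$ vanishes outside a ball with a random center. A ball of radius $s$ whose center is uniform in a ball of radius $s'$ contains a given point with probability at most $(s/s')^n$. We apply this to each kind of phase.

- *Child.* The radius is $3\ell_j^{13/20}$, and the center is a late key of range $\ell_j^{4/5}$. The probability is at most $C\ell_j^{-3n/20}$. By (b), the squared difference is at most $C\ell_j$.
- *Move.* The radius is at most $C\ell_j^{1/2}$, and the center is $(1-\chi)(q_{i-1}+q^{(i-1)})+\chi q_i$. The keys $q^{(i-1)}$ and $q_i$ are late and have range at least $\ell_j^{13/20}$. One of them has coefficient at least $1/2$. Conditioning on all other keys gives probability at most $C\ell_j^{-3n/20}$. The squared difference is at most $C\ell_j$.
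- *Close.* The radius is at most $C\ell_j^{8/13}$, and the center is the exit. The probability is at most $C\ell_j^{-12n/65}$, and the squared difference is at most $C\ell_j^{16/13}$.

Since $n\ge14$, each product of probability and squared difference is at most $C\ell_j^{-11/10}$. We may therefore take $w=C\ell_j^{-11/10}$ on $I_j\setminus I_{j-1}$, where $I_{-1}=\emptyset$.

The lengths $\ell_j$ grow doubly exponentially, so (6) shows that there are at least $\ell/(C\ell_j)$ sub-blocks of length $\ell_j$. They are disjoint and contain equally many leaves. A given $t$ thus belongs to $I_j$ for at most a fraction $C\ell_j/\ell$ of the cuts. The average of $w(t)$ is at most $(C/\ell)\sum_j\ell_j^{-1/10}\le C/\ell$. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 2

Let $\psi(s)=\int_0^s\min\{r_+,1\}\,dr$.

### Proof of Lemma 3

The shear $y\mapsto y-ut$ preserves landscapes. It changes gradient norms and Lipschitz constants by constant factors. The sheared noise can be simulated from isotropic Gaussian noise of smaller variance. So we may assume $u=0$. Then $f$ and $\nabla f$ vanish on the cone

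$$\mathcal K=\{t\ge t_1,\ \|y\|\le\theta t\}.$$

Set

$$h=k^{-1/(d+1)},\qquad\epsilon=(h^2/k)^{1/4},\qquad D=h^2/\epsilon,\qquad\ell=h^2/\epsilon^2 .$$

Then $\epsilon^2=k^{-\alpha_d}$ and $k=\ell/\epsilon^2\le\ell^3$. As $k\to\infty$, we have $h\to0$ and $D,\ell\to\infty$.

We will take $\tilde f=f+\lambda g$, where $\lambda\in(0,1]$ is a constant chosen in Step 5. Constants $C$ may depend on $f$, $d$ and $\sigma$, but not on $k$, $\mu$, $\lambda$ or the random choices. Throughout, $k$ is sufficiently large.

**Step 1: a valley that ends at level zero.** Define

$$b(t)=h^2\psi(5-t/D),\qquad\varrho(t)=h\,\psi(t/D-5),\qquad a(t)=\tfrac92h^2+\epsilon(3+t).$$

These are the level of the valley bottom, the radius of its floor, and the level outside it. Let $A=a-b$ for $t\ge0$, and $A=\epsilon(1+2e^t)$ for $t\le0$. Then $A\ge\epsilon$ and $0\le A'\le2\epsilon$. Also $b'=-\epsilon$ for $t\le4D$, and $A=\epsilon(3+2t)$ on $[0,4D]$.

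Take a block $B$ of length $\ell$ with $H=A(D)/\epsilon^2\le3\ell$, and let $q$ be its exit. Independently, draw $v$ uniformly from the ball of radius $\theta/8$ about $\frac\theta2\mathbf e_1\in\mathbb R^n$. Define the center curve by $c(t)=0$ for $t\le D$, and

$$c(t)=\begin{cases}(1-\chi)\,\epsilon q+\chi\,(vt-100h\mathbf e_1),&\chi=\chi(t/D-2),\quad 2D\le t\le3D,\\[2pt] vt-100h(1-\chi)\mathbf e_1,&\chi=\chi(t/D-3),\quad t\ge3D.\end{cases}$$

Put

$$\Gamma(t,y)=b(t)+\begin{cases}\epsilon^2B\big((t-D)/\epsilon,\ y/\epsilon\big),&D\le t\le2D,\\[2pt] Q\big(\|y-c(t)\|-\varrho(t),\,A(t)\big),&\text{otherwise.}\end{cases}$$

The speeds $c'$ and $\varrho'$ are bounded. The accelerations are $O(1/D)$ and vanish for $t\ge6D$. By (S) and Lemma 1, $\Gamma\ge0$ has a $C$-Lipschitz gradient.

The block has radius $3D\ell^{-1/5}=o(D)$, and the wells have radius at most $Ch(1+t/D)$ for $t\geq0$. Since $\|v\|\le5\theta/8$, it follows that $\Gamma=a(t)$ whenever $t\ge t_1$ and $\|y\|\ge0.9\,\theta t$.

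Define

$$\mathcal T=\{t\ge2D,\ \|y-c(t)\|\le\varrho(t)+2\sqrt{A(t)}\},$$
$$\mathcal U^\circ=\{t\ge4D,\ \|y-vt\|\le\varrho(t)+h\}\subset\mathcal T .$$

**Step 2: the gradient is large outside $\mathcal U^\circ$.** We claim that, for some $c_\lambda>0$ independent of $k$ and of the random choices,

$$\|\nabla(f+\lambda\Gamma)\|\ge c_\lambda\epsilon\quad\text{outside }\mathcal U^\circ.\tag{8}$$

On the block, $\nabla\Gamma=\epsilon(\nabla B-\mathbf e_t)$ has norm at least $\epsilon/4$. For other $t\ge0$, put $s=\|y-c(t)\|-\varrho(t)$. Since $b'+A'=\epsilon$, (4) and (5) give

$$\begin{aligned}\partial_t\Gamma&\ge\epsilon-C\|\nabla_y\Gamma\|&&\text{if }s\ge\epsilon,\\ \partial_t\Gamma&\le-\epsilon+C\|\nabla_y\Gamma\|&&\text{if }s\le\epsilon\text{ and }t\le4D.\end{aligned}\tag{9}$$

As $h\ge\epsilon$, this proves (8) on $\mathcal K$.

Outside $\mathcal K$, either $\Gamma=a(t)$, or $t<t_1$ and $\Gamma=b+W(y,A)$ with $A\le7\epsilon$. In both cases $\|\nabla\Gamma\|\le C\sqrt\epsilon$. So (L3) proves (8) outside $\mathcal K\cup\mathcal U$.

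On $\mathcal U\setminus\mathcal K$, both $f$ and $\Gamma$ depend on $y$ only through $r=\|y\|$, and both are nondecreasing in $r$. Write $\Phi=f+\lambda\Gamma$. There are three cases.

- If $r\le\epsilon$, then $t<t_1$, $\partial_t\Gamma=-\epsilon$ and $\partial_tf\le0$. So $\partial_t\Phi\le-\lambda\epsilon$.
- If $r\ge\epsilon$ and $t\le t_0$, then $\rho(t)=0$. So $\partial_r\Phi\ge\kappa\epsilon$.
- If $r\ge\epsilon$ and $t\ge t_0$, then $\partial_tf=-\rho'\partial_rf$. With (9), this gives $\partial_t\Phi\ge\lambda\epsilon-C\partial_r\Phi$.

This proves (8).

**Step 3: pulling the floor back.** Put $z=y-vt$ and $t_2=(t_1+2)/2$. Let

$$\mathcal C=\{t_1\le t\le25D,\ \|z\|\le50h\}\subset\mathcal K,$$
$$p(t)=6D\,\chi\Big(\frac{t-t_1}{t_2-t_1}\Big)\,\chi\Big(\frac{25D-t}{24D}\Big).$$

In the coordinates $(t,z)$, define

$$\Xi(t,z)=\Big(t+p(t)\,\chi\Big(5-\frac{\|z\|}{10h}\Big),\ z\Big).$$

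Since $p'\ge-1/2$, the map $\Xi$ is a $C^1$ diffeomorphism. It maps $\mathcal C$ onto itself and is the identity elsewhere. Set $g=\Gamma\circ\Xi$. Because $f=0$ on $\mathcal C$,

$$\tilde f=f+\lambda g=(f+\lambda\Gamma)\circ\Xi.\tag{10}$$

We check that $g$ is uniformly smooth. For $t\le3D$, the cylinder $\mathcal C$ misses the valley. For $t\le2D$, this holds because the first coordinate of $vt$ is at least $3\theta t/8$. For $2D\le t\le3D$, the first coordinate of $vt-c(t)$ is at least $100h$, while the well has radius at most $6h$.

So on $\mathcal C$, we have $\Gamma=a(t)$ for $t\le3D$. For $t\ge3D$, in the variables $\tau=t/D$ and $\zeta=z/h$,

$$\frac{\Gamma}{h^2}=\psi(5-\tau)+Q\Big(\big\|\zeta+100(1-\chi(\tau-3))\mathbf e_1\big\|-\psi(\tau-5),\ \tfrac92+\tfrac3D+\tau-\psi(5-\tau)\Big).$$

The height in this formula is at least $6$. Hence, on all of $\mathcal C$, the function $\Gamma/h^2$ has a uniformly bounded and uniformly Lipschitz gradient in $(\tau,\zeta)$.

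The first component of $\Xi$, divided by $D$, has the same property as a function of $(t,\zeta)$. Therefore so does $g/h^2$. Returning to $(t,y)$, we conclude that $\nabla g$ is $C$-Lipschitz on $\mathbb R^d$, and that

$$\|\nabla g\|+\|\nabla\Gamma\|\le Ch\quad\text{on }\mathcal C.\tag{11}$$

**Step 4: $\tilde f$ is a landscape.** Let $T(t)=t+p(t)$. This function is increasing, with $T(t_1)=t_1$ and $T(t_2)\ge6D$.

Points of $\mathcal U^\circ$ with $t\le25D$ have $\|z\|\le21h$, where the cutoff in $\Xi$ equals $1$. Thus

$$\tilde{\mathcal U}:=\Xi^{-1}(\mathcal U^\circ)=\{T(t)\ge4D,\ \|z\|\le\varrho(T(t))+h\}.$$

On this set,

$$\tilde f=\lambda\,b(T(t))+\tfrac\lambda2\big(\|z\|-\varrho(T(t))\big)_+^2 .$$

This is (L2), with direction $v$. Condition (L1) holds with the times $T^{-1}(4D)<T^{-1}(5D)<t_2$, since $\varrho(T(t))\ge ht/(12D)$ for $t\ge t_2$. Condition (L3) follows from (8) and (10), because $\Xi$ is a diffeomorphism that equals the identity outside a compact set.

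**Step 5: the algorithm fails.** By (8) and (10), $\|\nabla\tilde f\|\ge c_\lambda\epsilon$ outside $\mathcal C\cup\mathcal T$. It remains to show that $x_k$ rarely lies in this set.

For a fixed point $x$, with probability taken over $(q,v)$,

$$\mathbb P(x\in\mathcal C)\le Ch^n,\qquad\mathbb P(x\in\mathcal T)\le C\ell^{-3n/10}\le C\ell^{-4}.\tag{12}$$

The first bound holds because $t\ge t_1$ on $\mathcal C$. For the second, consider first $2D\le t\le3D$. The well has radius at most $6h$, and either $\epsilon q$ or $vt$ has coefficient at least $1/2$ in its center. Their ranges are $h\ell^{3/10}$ and at least $\theta h\ell^{1/2}/8$, respectively. For $t\ge3D$, the event $x\in\mathcal T$ forces $\|v-y/t\|\le Ch/D=C\ell^{-1/2}$.

For a cut from Lemma 2, give a query $(t,y)$ the cost $\epsilon^2w((t-D)/\epsilon)$ if $D\le t\le2D$, and cost zero otherwise. Averaged over the cuts, any $k$ queries cost at most $Ck\epsilon^2/\ell=C$.

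We can therefore fix a cut for which the run on $\tilde f$ has expected cost at most $C$. Here the expectation includes the keys and $v$. By Markov's inequality, the cost exceeds $C/\mu$ with probability at most $\mu$.

Define a stopped run as follows. Just before a query would raise the cost above $C/\mu$, stop and declare failure. Otherwise, just before a query in $\mathcal T$, stop and declare success. If neither happens, declare success when $x_k\in\mathcal C\cup\mathcal T$. Then

$$\mathbb P(x_k\in\mathcal C\cup\mathcal T)\le\mu+\mathbb P(\text{success}).$$

We compare this run with one whose oracle has the same noise and mean $\nabla f+\lambda\bar V$, where

$$\bar V=\begin{cases}\nabla\Gamma,&t<D,\\ \epsilon\big(V((t-D)/\epsilon,y/\epsilon)-\mathbf e_t\big),&D\le t\le2D,\\ \epsilon\,\mathbf e_t,&t>2D.\end{cases}$$

This reference oracle depends only on the early keys. So the algorithm's queries and output under it are independent of $v$ and of the late keys, which include $q$. By (12), its success probability is at most $C(k+1)\ell^{-4}+Ch^n=o(1)$.

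By Lemma 2, (11) and (12), each fixed $x$ satisfies

$$\mathbb E_{{\rm late},v}\big[\mathbf 1\{x\notin\mathcal T\}\,\|\nabla g(x)-\bar V(x)\|^2\big]\le2\operatorname{cost}(x)+Ch^{n+2}.\tag{13}$$

Consider the joint law of the keys, $v$, the algorithm's random seed and the stopped run. The chain rule for Gaussian observations gives

$$\mathrm{KL}(\text{reference}\,\|\,\text{true})\le C\lambda^2\,\mathbb E_{\rm ref}\sum_x\mathbf 1\{x\notin\mathcal T\}\,\|\nabla g(x)-\bar V(x)\|^2 .$$

Here we may sum over the queries of the reference run stopped by the cost limit alone, since this only adds nonnegative terms. Those queries are independent of the late keys and $v$. By (13), the divergence is at most

$$C\lambda^2\big(1/\mu+kh^{n+2}\big)=C\lambda^2(1/\mu+1).$$

Choose $\lambda$ so small that this is at most $\mu^2$ and that $\lambda\nabla g$ is $\mu$-Lipschitz in the original coordinates. By Pinsker's inequality, $\mathbb P(x_k\in\mathcal C\cup\mathcal T)\le2\mu+o(1)\le3\mu$. Some realization of the keys and $v$ satisfies the same bound. This proves the lemma. ∎

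### Proof of Theorem 2

Start from

$$f_0=\kappa\big[\tfrac12(1-t)_+^2+\psi\big(\|y\|-\psi(t-1)\big)\big].$$

This is a landscape with $u=0$, $(t_-,t_0,t_1)=(\frac12,1,\frac32)$, $\eta=1$ and $\theta=1/12$. Choose $\kappa$ so that $\nabla f_0$ is $L/2$-Lipschitz.

Apply Lemma 3 repeatedly, with parameters $\mu_i\le2^{-i}\min\{1,L/2\}$, to obtain landscapes $f_0\le f_1\le\cdots$. At stage $i$ the lemma supplies a constant $c_i$. We choose $k_i>k_{i-1}$ large enough for the lemma and so that $4i\,\eta_{k_i}\le c_i$.

The sets $\{f_i=0,\ t=2\}$ are nested, nonempty and compact, so they have a common point $x^*$. Each $f_i-f_{i-1}$ is nonnegative and vanishes at $x^*$, so its gradient vanishes there too. Since $\|x^*\|\le3$,

$$\|\nabla f_i(x)-\nabla f_{i-1}(x)\|\le\mu_i(\|x\|+3).\tag{14}$$

Thus $f_i$ converges locally in $C^1$ to a function $f\ge0$ with $L$-Lipschitz gradient and $f(x^*)=0$. Assumptions 1 and 2 hold.

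It remains to say how small the later parameters must be. Once $f_i$ and $k_i$ are fixed, choose a ball that contains the first $k_i$ queries and the output on $f_i$ with probability at least $1-2^{-i}$. By (14), taking $\sum_{j>i}\mu_j$ small makes $\nabla f-\nabla f_i$ as small as we like on this ball.

We require this sum to be small enough for two conditions. First, $\|\nabla f-\nabla f_i\|^2\le c_ik_i^{-\alpha_d}/4$ on the ball. Second, the runs of length $k_i$ on $f$ and $f_i$, stopped on leaving the ball, differ by at most $2^{-i}$ in total variation. The second condition is attainable by the chain rule and Pinsker's inequality. Each $\mu_j$ is subject to only finitely many such requirements.

The run on $f$ then satisfies

$$\mathbb P\big(\|\nabla f(x_{k_i})\|^2\ge i\,\eta_{k_i}k_i^{-\alpha_d}\big)\ge1-5\cdot2^{-i}.$$

This gives the statement in expectation. The almost sure statement follows from the Borel–Cantelli lemma. ∎

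## Appendix D. Proofs of Propositions 3 and 4

### Proof of Proposition 3

For the upper bound, let epoch $j$ consist of Descend(Scan$([-1,1]^d,\delta)$), with $\delta=4^{-j}$ and $\epsilon=2^{-j(d+4)/4}$. By (2), it costs $\tilde O(2^{j(d+2)})$. When the estimates are accurate, the descent starts within $\delta$ of the minimum and must accept. Since $\|\nabla f(0)\|\le L$, the rest of Appendix A applies uniformly over the class.

For the lower bound, repeat the proof of Lemma 3 with $f=f_0$, a small fixed $\mu$, and $h=k^{-1/(d+2)}$. Define $\epsilon$, $D$ and $\ell$ by the same formulas, so that $\epsilon^2=k^{-1/2-1/(d+2)}$. Replace Steps 3 and 4 by setting

$$g(x)=\Gamma(x)-10h^2\chi\big(1-\|x-x^\circ\|/h\big).$$

Here $x^\circ$ is an additional late key, uniform in a fixed closed ball in the interior of $\mathcal K\cap\{t<2\}$. Let $\mathcal C$ be the ball of radius $h$ about $x^\circ$.

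The gradient of $g$ is $C$-Lipschitz, and (11) holds. The function $f_0+\lambda g$ is nonnegative outside $\mathcal C$. It is negative at $x^\circ$, since $\Gamma(x^\circ)\le5h^2$. So it has a minimizer of norm at most $3$.

Now $\mathbb P(x\in\mathcal C)\le Ch^d$ and $kh^{d+2}=1$. Step 5 therefore applies and gives $\mathbb E\|\nabla(f_0+\lambda g)(x_k)\|^2\ge c\epsilon^2$ for some realization. The construction works for all $L$ and $\sigma$, so rescaling $x$ by a factor of $3$ completes the proof. ∎

### Proof of Proposition 4

Start SGD at $0$. First take $f(x)=(x-1)^2/2$ with standard Gaussian noise. Let $u_i$ be the expected squared gradient after $i$ updates. Then $u_0=1$ and

$$u_{i+1}=(1-\gamma_i)^2u_i+\gamma_i^2/M_i\in(0,1].$$

Minimizing over $\gamma_i$ shows that $u_{i+1}/u_i\ge1/(1+M_iu_i)\ge e^{-M_iu_i}$. If $\gamma_i>4M_iu_i$, we also have $u_{i+1}/u_i\ge1+2\gamma_i\ge e^{\gamma_i}$. Hence, in all cases,

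$$\gamma_i\le\log(u_{i+1}/u_i)+5M_iu_i .$$

Let $S_k$ be the sum of the step-sizes of the updates completed within $k$ gradients. Summing the last inequality gives $S_k\le5\sum_{l<k}\mathbb E|f'(x_l)|^2$. So either this quadratic proves the proposition, or $S_k=o(\sqrt k)$.

In the second case, choose $k_i$ increasing so fast that $\epsilon_i=k_i^{-1/4}$ satisfies $\sum_i(\epsilon_i+\epsilon_i^2S_{k_i})<\infty$. Put $X_0=0$ and $X_i=X_{i-1}+2+\epsilon_iS_{k_i}$.

Define a new function by $f'(0)=-\epsilon_1$ and $f'=-\epsilon_i$ on $[X_{i-1}+1,X_i]$, interpolating $f'$ linearly in between. It is $1$-smooth and bounded below on $[0,\infty)$. Extend it to the negative axis, keeping it $1$-smooth, so that it has a global minimizer there.

Use exact gradients. The iterates move to the right by at most $1$ per update, and $|f'|\le\epsilon_i$ beyond $X_{i-1}+1$. Hence $0\le x_{k_i}\le X_i$, and $\sqrt{k_i}\,|f'(x_{k_i})|^2\ge1$ for every $i$. ∎
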